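\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,booktabs,algorithm,algorithmic,natbib,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\hV}{\widehat V}
\newcommand{\Dir}{\mathrm{Dir}}
\newcommand{\seq}{\mathrm{seq}}
\newcommand{\norm}[1]{\|#1\|}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{The Optimal Robust Rate of Policy Evaluation\\ with Arbitrary Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
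\maketitle

\begin{abstract}
We study policy evaluation from a single trajectory of a Markov chain. With linear features, Temporal Difference (TD) learning has a ``robust'' $\tO(1/\sqrt T)$ rate in a potential that combines the stationary norm and the Dirichlet seminorm. This rate involves neither the curvature nor the discount factor. We determine how far the phenomenon extends. For every bounded class of value functions with at least two degrees of freedom, every discount factor, and every mixing time $\tau$, we find the minimax risk up to logarithmic factors, both in this potential and in the stationary norm. The answer is an explicit formula in the fat-shattering dimension. One estimator, built from multi-step TD errors, attains both risks without knowing $\tau$ and without Bellman completeness or any eigenvalue condition. It follows that a class has the robust rate for all discount factors if and only if it has this rate in ordinary regression, and that about $\tau^2$ samples are then necessary and sufficient to reach it. Finally, we remove mixing altogether. Along the trajectory of an arbitrary chain, the minimax error is the first term of the same formula, evaluated with the sequential fat-shattering dimension.
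\end{abstract}

\section{Introduction}

Policy evaluation asks for the value function of a fixed policy, given one trajectory of states and rewards. The standard tool is Temporal Difference (TD) learning~\citep{sutton}, and most of its finite-time theory concerns linear function approximation. That theory offers two kinds of guarantees~\citep{bhandari}: a fast $\tO(1/T)$ rate, whose constant degrades when the curvature is small, and a robust $\tO(1/\sqrt T)$ rate, whose constant does not.

\citet{lee25} proved the robust rate for TD(0) without projections. They measure the error in the potential of \citet{liu}, which combines the stationary norm with the Dirichlet seminorm. Once $T$ is large enough, their bound contains neither the discount factor nor the mixing time. This matters for control, because the Dirichlet seminorm bounds the bias of the policy gradient~\citep{ollivier}. With linear features, the part of the value function needed for policy improvement can therefore be learned at a rate independent of the horizon. Lee and Orabona ask how to interpolate between the robust and the fast rate. They also observe that a condition tying $T$ to the mixing time runs through this whole literature.

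In this work, we ask what is true beyond one algorithm and one function class. Which classes admit a robust rate? What is the best rate for a given horizon? How much mixing is needed? In supervised learning, such questions are answered by a combinatorial dimension of the class. We show that the same holds for policy evaluation.

\begin{table}[t]
\centering\small
\caption{The terms of Theorem~\ref{thm:main} for some classes, up to constants and capped at $1$. Here $N=1/(1-\gamma)$ and $h=\min\{N,\tau\}$. The minimax risk is $\sB+\sC(T/\tau)+\min\{1/N,N/T\}$ in the potential, and $\sR(T/h^2)+\sC(T/\tau)+\min\{1,N^2/T\}$ in the stationary norm.}
\label{tab}
\smallskip
\begin{tabular}{lccc}
\toprule
Class & $\sB$ & $\sC(T/\tau)$ & $\sR(T/h^2)$\\
\midrule
Linear, unit ball of $\R^d$ & $\min\{T^{-1/2},\,hd/T\}$ & $\tau/T$ & $\min\{hT^{-1/2},\,h^2d/T\}$\\
Table with $d$ entries & $\min\{\sqrt{d/T},\,hd/T\}$ & $\tau d/T$ & $h^2d/T$\\
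$d_\alpha\asymp\alpha^{-p}$, $p<2$ & $\min\{T^{-1/2},\,h^{\frac{2-p}{2+p}}T^{-\frac2{2+p}}\}$ & $\tau/T$ & $(h^2/T)^{\frac2{2+p}}$\\
$d_\alpha\asymp\alpha^{-p}$, $p\ge2$ & $T^{-\frac2{2+p}}$ & $(\tau/T)^{2/p}$ & $(h^2/T)^{\frac2{2+p}}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contributions.}
We determine the minimax risk of single-trajectory policy evaluation for an arbitrary bounded class, jointly in the sample size, the discount factor, and the mixing time (Theorem~\ref{thm:main}). The bounds match up to powers of $\log T$, in the potential and in the stationary norm. The upper bound allows misspecification, with an absolute constant as approximation factor. The lower bound needs only a mild nondegeneracy condition, and it holds even when the transition matrix is known. As a consequence, we identify the classes that have the robust rate (Corollary~\ref{cor}). The linear class lies on their boundary. We also determine the minimax error when nothing is assumed about mixing (Theorem~\ref{thm:online}). Table~\ref{tab} gives examples. The results are statistical: our estimators are not computationally efficient in general.

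\section{Related Work}

For linear features, robust rates were obtained with projections by \citet{bhandari} and \citet{liu}, and without them by \citet{lee25}. More recently, \citet{lee26} obtained robust and fast rates with one stepsize that depends on the mixing time. \citet{kobeissi} obtained a fast rate free of the curvature for independent samples.

Minimax results beyond finite dimension are known for kernel classes, under regularity conditions. \citet{dww} treat independent transitions. \citet{dw}, whose work is the closest to ours, treat multi-step methods on a single path. Both rely on the Hilbert space structure and use the stationary norm. Analyses for general classes typically require approximate closure under the Bellman operator~\citep{antos,farahmand} or strong coverage~\citep{xie}, and they pay powers of the horizon. For tabular problems, \citet{cheikhi} show that TD can estimate differences of values with an error that does not scale with the horizon. We know of no earlier matching bounds for arbitrary classes.

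For $\gamma=0$ and independent samples, our problem is regression, where the roles of the fat-shattering dimension and of metric entropy are classical~\citep{blw,alon,yang}. For dependent data, \citet{ziemann} remove the mixing time from the leading term under a hypercontractivity condition. We need no such condition.

Our proofs use several known ideas. Constraining the correlation of TD errors with test functions appears in \citet{geist} and \citet{zanette}, and drawing the tests from a cover goes back to \citet{yatracos}. Arguments along a fixed trajectory appear in \citet{schapire} and \citet{lazaric}. We combine blocking~\citep{yu} with a multiscale bound in the spirit of \citet{srebro}, and we use the local packing argument of \citet{yang}. The online result builds on the experts of \citet{bendavid} and \citet{rst}, the gapped trees of \citet{jia}, online chaining~\citep{gaillard}, and the Prod update~\citep{prod}.

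\section{Notation and Assumptions}

Throughout, $K$ and $c$ are positive absolute constants, and $L$ is a factor of the form $K\log^KT$. All three may change from line to line. We write $\tO(x)$ for a quantity bounded by $Lx$, and we assume that $T$ exceeds an absolute constant.

\subsection{Discounted Markov Reward Processes}

A \emph{problem} consists of a finite state space $\mathcal S$, the transition matrix $P$ induced by a policy, a feature map $\phi:\mathcal S\to\mathcal X$ into an arbitrary set, and reward distributions on $[-2,2]$. The reward $r_t$ is drawn given $(s_t,s_{t+1})$, and the initial distribution is arbitrary. For a discount factor $\gamma\in[0,1)$, the value function is $V^*(s)=\E[\sum_{t\ge0}\gamma^tr_t\mid s_0=s]$. We require $V^*$ to take values in $[0,1]$. Thus rewards and values share one scale, as they do in the bound of \citet{lee25}. By the Bellman equation,
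\[
\xi_t:=r_t+\gamma V^*(s_{t+1})-V^*(s_t)
\]
has mean zero given the history up to and including $s_t$.

\paragraph{Mixing.}
For an integer $\tau\ge1$, a problem is \emph{$\tau$-mixing} if $P$ is irreducible, with stationary distribution $\pi$, and $\max_s\norm{P^\tau(\cdot\mid s)-\pi}_{\mathrm{TV}}\le1/4$. After $i\tau$ steps the distance is then at most $2^{-i}$~\citep[Section~4.5]{levin}. In particular, it is at most $T^{-2}$ after $\tau_T:=\tau\lceil2\log_2T\rceil$ steps. We set
\[
N:=\frac1{1-\gamma},\qquad h:=\min\{N,\tau\}.
\]

\paragraph{The potential.}
For $u:\mathcal S\to\R$, let $\norm u_D^2=\sum_s\pi(s)u(s)^2$ and $\norm u_\Dir^2=\frac12\sum_{s,s'}\pi(s)P(s'\mid s)(u(s')-u(s))^2$. Define
\[
\norm u_\gamma^2:=(1-\gamma)\norm u_D^2+\gamma\norm u_\Dir^2=\langle u,(I-\gamma P)u\rangle_D\le2\norm u_D^2 .
\]
The potential of an estimate $V$ is $f(V):=\norm{V-V^*}_\gamma^2$.

\subsection{Function Classes}

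Let $\cH$ be a nonempty set of functions $\mathcal X\to[0,1]$, and write $U(s)$ for $U(\phi(s))$. A problem is \emph{realizable} if $V^*\in\cH$. In general, we put $\epsilon_{\mathrm{app}}:=\inf_{U\in\cH}\norm{U-V^*}_D$.

\paragraph{Fat-shattering dimension.}
Features $x_1,\dots,x_d$ are \emph{$\alpha$-shattered} if there are levels $v_1,\dots,v_d$ such that, for every $\sigma\in\{\pm1\}^d$, some $U\in\cH$ satisfies $\sigma_i(U(x_i)-v_i)\ge\alpha$ for all $i$. Let $d_\alpha\in[1,\infty]$ be the supremum of such $d$, or $1$ if there is none. For real $m>0$, define
\[
\sR(m):=\sup_{0<\alpha\le1}\min\Big\{\alpha^2,\frac{d_\alpha}m\Big\},\qquad
\sC(m):=\sup_{0<\alpha\le1}\alpha^2\min\Big\{1,\frac{d_\alpha}m\Big\}.
\]
The first is the usual rate of regression from $m$ noisy samples. The second is the error due to having seen only $m$ independent features. Note that $\min\{1,1/m\}\le\sC(m)\le\sR(m)$.

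\paragraph{Covers.}
An \emph{$\alpha$-cover} of a class on a finite set of points is a subclass that approximates every member within $\alpha$ at each of these points. We will cover
\[
\cG:=\{U-U'-v:\ U,U'\in\cH,\ v\in[-1,1]\}.
\]

The following assumption is used only in the lower bounds. It says that $\cH$ has two degrees of freedom.
\begin{assumption}\label{ass}
There are $x_0,x_1\in\mathcal X$ and $\Delta>0$ such that $\{(U(x_0),U(x_1)):U\in\cH\}$ contains a product of two closed intervals of length $\Delta$.
\end{assumption}

\section{Policy Evaluation with an Arbitrary Class}

Given $T$ transitions, let $n=\lfloor T/2\rfloor$ and relabel the first $2n+1$ states as $s_{-n},\dots,s_n$. For $y=(y_0,\dots,y_n)$, define the empirical norm and the $k$-step TD errors by
\[
\norm y_n^2:=\frac1n\sum_{t=0}^ny_t^2,\qquad
\delta^k_t(y):=\sum_{i=0}^{k-1}\gamma^ir_{t+i}+\gamma^ky_{t+k}-y_t .
\]
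We identify a function $U$ with the sequence $(U(s_t))_{t=0}^n$ when needed. Algorithm~\ref{alg} builds test functions from the first half of the trajectory. On the second half, it keeps the sequences whose TD errors of every length are nearly uncorrelated with all tests. It returns the member of $\cH$ closest to such a sequence.

\begin{algorithm}[t]
\caption{Multiscale TD estimation}
\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} class $\cH$, discount factor $\gamma$, states $s_{-n},\dots,s_n$ and their rewards
\STATE $J=\lceil\log_2T\rceil$, and $\cN_{-1}=\{0,1\}$ (two constant functions)
\FOR{$j=0,\dots,J$}
\STATE $\cN_j=\cN_{j-1}\cup(\text{a smallest $2^{-j}$-cover of $\cG$ on }s_{-n},\dots,s_{-1})$
\ENDFOR
\STATE Let $\cY$ be the set of $y\in[0,1]^{n+1}$ such that, for all $-1\le j\le J$, $\ell\in\cN_j-\cN_j$ and $1\le k\le n$,
\[
\Big|\frac1n\sum_{t=0}^{n-k}\ell(s_t)\,\delta_t^k(y)\Big|\le17\,k\Big(\norm\ell_n+\frac1T\Big)\epsilon_j,
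\qquad \epsilon_j:=\sqrt{\frac{\log(T|\cN_j|)}n}
\]
\STATE Choose $(\hV,\hat y)\in\cH\times\cY$ minimizing $\norm{\hV-\hat y}_n$ up to $1/T$
\STATE \textbf{Output:} $\hV$ (any member of $\cH$ if $\cY$ is empty)
\end{algorithmic}
\end{algorithm}

The main term of the rate is
\begin{equation}\label{eq:B}
\sB:=\sup_{k\in[1,h]}\frac{\sR(T/k^2)}k=\sup_{0<\alpha\le1}\min\Big\{\alpha^2,\ \alpha\sqrt{\frac{d_\alpha}T},\ \frac{h\,d_\alpha}T\Big\}.
\end{equation}
The two expressions agree because $\min\{\alpha^2/k,\,kd_\alpha/T\}$ is largest at the point of $[1,h]$ nearest to $\alpha\sqrt{T/d_\alpha}$. Set
\[
\Psi_f:=\sB+\sC\Big(\frac T\tau\Big)+\min\Big\{\frac1N,\frac NT\Big\},\qquad
\Psi_D:=\sR\Big(\frac T{h^2}\Big)+\sC\Big(\frac T\tau\Big)+\min\Big\{1,\frac{N^2}T\Big\}.
\]

\begin{theorem}\label{thm:main}
Fix any class $\cH$, any $\gamma\in[0,1)$, and any $\tau\ge1$.
\begin{enumerate}
\item[(a)] On every $\tau$-mixing problem, Algorithm~\ref{alg} satisfies
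\[
\E f(\hV)\le K\epsilon_{\mathrm{app}}^2+\tO(\Psi_f),\qquad
\E\norm{\hV-V^*}_D^2\le K\epsilon_{\mathrm{app}}^2+\tO(\Psi_D).
\]
\item[(b)] Under Assumption~\ref{ass}, every estimator $\hV$, not necessarily in $\cH$, satisfies
\[
\sup\E f(\hV)\ge\frac{c\Delta^2}{\log^2T}\Psi_f,\qquad
\sup\E\norm{\hV-V^*}_D^2\ge\frac{c\Delta^2}{\log^2T}\Psi_D,
\]
where the suprema are over realizable $\tau$-mixing problems. This holds even if the chain is reversible, starts from $\pi$, and is known to the estimator.
\end{enumerate}
\end{theorem}

We sketch the proof in Section~\ref{sec:sketch}. The full proof is in Appendices~\ref{app:lemmas}--\ref{app:lower}.

\paragraph{Where the three terms come from.}
An error in the value function that persists for $k$ steps changes the mean rewards by only $1/k$ of its size. Detecting it is like regression with $T/k^2$ samples. The stationary norm charges this error in full, whereas the potential charges a fraction $1/k$ of its square. Discounting and mixing each limit the relevant $k$, which gives the first terms. The second terms account for the part of the state space that $T/\tau$ independent visits miss. The third terms are the cost of estimating the mean of $V^*$.

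\begin{corollary}\label{cor}
Under Assumption~\ref{ass}, the following are equivalent. Here constants and powers of logarithms may depend on $\cH$, and risks refer to realizable problems.
\begin{enumerate}
\item[(i)] $d_\alpha\le\alpha^{-2}\,\mathrm{polylog}(1/\alpha)$ as $\alpha\to0$.
\item[(ii)] The minimax risk in $f$ is $\tO(1/\sqrt T)$, uniformly over $\gamma\in[0,1)$ and $\tau\le\sqrt T$.
\item[(iii)] The minimax risk is $\tO(1/\sqrt T)$ for $\gamma=0$ and $\tau=1$.
\end{enumerate}
Up to logarithms, no such class has a better rate uniformly in $\gamma$, and none allows a larger range of $\tau$ in (ii).
\end{corollary}

Condition (i) holds whenever the Rademacher complexity on any $m$ points is $\mathcal O(1/\sqrt m)$, since it is at least $\alpha$ on an $\alpha$-shattered set. This includes ReLU networks of fixed depth and any width, with bounded inputs and Frobenius norms~\citep{golowich}. For the richer classes in the last row of Table~\ref{tab}, the term $\sB$ equals the regression rate at every horizon.

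\paragraph{Is mixing needed at all?}
Without mixing, the trajectory says little about $\pi$, so we measure the potential along the trajectory. An \emph{online predictor} outputs $y_t$ after seeing $s_0,r_0,\dots,r_{t-1},s_t$. With $e_t=y_t-V^*(s_t)$, its loss is
\[
\hat f:=\frac1T\sum_{t=0}^{T-1}\Big[(1-\gamma)e_t^2+\frac\gamma2(e_{t+1}-e_t)^2\Big].
\]
For a fixed estimate $V$ and a stationary chain, the mean of $\hat f$ is $f(V)$.

A complete binary tree with nodes labeled by pairs $(x,v)$ is \emph{$\alpha$-shattered} if, for each path, some $U\in\cH$ has $U(x)\ge v+\alpha$ at every right turn and $U(x)\le v-\alpha$ at every left turn~\citep{rst}. Let $d_\alpha^\seq$ be the supremum of the depths of such trees, or $1$ if there is none. Let $\sB^\seq$ be \eqref{eq:B} with $d^\seq_\alpha$ in place of $d_\alpha$ and with $h=N$.

\begin{theorem}\label{thm:online}
For every $\cH$ and $\gamma\in[0,1)$, there is an online predictor with $\E\hat f=\tO(\sB^\seq)$ on every realizable problem, with no assumption on $P$. Under Assumption~\ref{ass}, every online predictor has $\E\hat f\ge c\Delta^2\sB^\seq/\log T$ on some realizable problem.
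\end{theorem}

The predictor is a multiplicative form of TD(0); see Appendix~\ref{app:online}. Thus the need for mixing depends on the class. The linear unit ball has $d_\alpha^\seq\le K\alpha^{-2}$, so it keeps the robust rate on arbitrary chains. Monotone functions on an interval have $d_\alpha\asymp1/\alpha$ but $d^\seq_{1/4}=\infty$. They have the robust rate under mixing and no polynomial rate without it.

\subsection{Detailed Comparison with Previous Results}

\paragraph{Comparison with robust and fast linear rates.}
Take $\cH=\{x\mapsto\frac12(1+\langle\theta,x\rangle):\norm\theta_2\le1\}$ on the unit ball of $\R^d$, with $d\ge2$. Then $d_\alpha\asymp\min\{d,\alpha^{-2}\}$ and $\Delta=1/\sqrt2$. For $T\ge\tau$, the minimax risk in $f$ is, up to logarithms,
\[
\min\Big\{\frac1{\sqrt T},\frac{hd}T\Big\}+\frac\tau T+\min\Big\{\frac1N,\frac NT\Big\}.
\]
This interpolates between the two rates without involving the curvature $\omega$. The robust rate starts at $T\approx\tau^2$. In comparison, \citet{lee25} require $\log T$ to exceed roughly the cube of the mixing time, and \citet{lee26} obtain $\tO(\min\{\tau/\sqrt T,\tau^2/(\omega T)\})$. Those papers analyze a much cheaper algorithm. They also measure the distance to the TD fixed point, which equals $V^*$ in the realizable case but is a different target otherwise.

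\paragraph{Comparison with bounds in the stationary norm.}
The analyses of \citet{dww} and \citet{dw} concern kernel classes and $\norm\cdot_D$. Besides covering all classes, Theorem~\ref{thm:main} shows that the robust rate cannot be deduced from any bound in that norm. For $N$ and $\tau$ of order $\sqrt T$, the minimax risk of the linear class in $\norm\cdot_D^2$ is constant up to logarithms, while its risk in $f$ is $\tO(1/\sqrt T)$.

\section{Proof Sketch and Differences with Prior Proofs}
\label{sec:sketch}

\paragraph{Prior work: Comparing with the stationary update.}
The robust analyses of \citet{liu} and \citet{lee25} track the Euclidean distance between parameters. They replace each update by its stationary mean, pay for this with the mixing time, and then use $\langle u,(I-\gamma P)u\rangle_D=\norm u^2_\gamma$. A general class has no parameter to track. Moreover, paying for mixing at this stage would put $\tau$ in the main term.

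\paragraph{Our approach: Testing at two time scales.}
We use a version of the same identity that holds for every sequence and every lag.

\begin{lemma}\label{lem:energy}
Fix $e\in\R^{n+1}$ and $1\le k\le n$. For $u\in\R^{n+1}$, let
\[
A_k(u):=\frac1n\sum_{t=0}^{n-k}u_t(e_t-\gamma^ke_{t+k}),\qquad
Q_k:=\frac1n\sum_{t=0}^{n-k}(e_t-\gamma^ke_{t+k})^2+(1-\gamma^{2k})\norm e_n^2 .
\]
Then $Q_k\le2A_k(e)+\frac kn\max_te_t^2$, and
\[
|A_k(u)|\le\norm u_n\sqrt{Q_k},\qquad(1-\gamma^k)\norm e_n^2\le Q_k,\qquad\frac1n\sum_{t=0}^{n-k}(e_t-e_{t+k})^2\le2Q_k .
\]
\end{lemma}
\begin{proof}
For the first claim, sum $2e_t(e_t-\gamma^ke_{t+k})=(e_t-\gamma^ke_{t+k})^2+e_t^2-\gamma^{2k}e_{t+k}^2$ over $t$. The second is the Cauchy--Schwarz inequality. The last two follow from $(1-\gamma^k)^2\le1-\gamma^k\le1-\gamma^{2k}$ and $e_t-e_{t+k}=(e_t-\gamma^ke_{t+k})-(1-\gamma^k)e_{t+k}$.
\end{proof}

The true values pass all tests by a martingale bound that uses no mixing. Hence, if $e$ is the centered error, then $A_k(\ell)$ is small for every test $\ell$. We use this twice. At a lag $k\approx h$, the quantity $Q_k$ controls $\norm e_n^2$, and one test close to $e$ gives $\norm e_n^2\lesssim\sR(T/h^2)$. At lag $1$, we write $e$ as a sum of tests at decreasing scales. The long lag has already excluded the large scales, which produces the third entry in \eqref{eq:B}. Each remaining scale costs $\alpha\sqrt{d_\alpha/T}$. Stopping at scale $\alpha$ costs only $\alpha^2$, because the remainder is multiplied by $\sqrt{Q_1}$. For the same reason, misspecification is not amplified by the horizon. Finally, empirical and stationary norms agree up to a constant factor and an additive $\tO(\sC(T/\tau))$.

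\paragraph{The robust rate.}
We now deduce Corollary~\ref{cor} from Theorem~\ref{thm:main}.
\begin{proof}
Assume (i). Scales $\alpha<1/T$ contribute at most $T^{-2}$ to $\sB$ and $\sC$. For the others, $\alpha^2d_\alpha=\tO(1)$. So $\sB=\tO(1/\sqrt T)$ and $\sC(T/\tau)=\tO(\tau/T)$. Since $\min\{1/N,N/T\}\le1/\sqrt T$, this gives (ii), which contains (iii).

Assume (iii). By the lower bound, $\sR(T)=\tO(1/\sqrt T)$. Given $\alpha$, there is thus $T\le\alpha^{-4}\mathrm{polylog}(1/\alpha)$ with $\sR(T)<\alpha^2$. This forces $d_\alpha<T\alpha^2$, which is (i). For the last claims, note that $\Psi_f\ge1/\sqrt T$ when $N=\sqrt T$, and that $\Psi_f\ge\min\{1,\tau/T\}$ always.
\end{proof}

\section{Conclusion}

The fat-shattering dimension determines the minimax risk of policy evaluation under mixing, and its sequential version does so without mixing. The robust rate of linear TD learning is one case of the resulting formula.

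Two questions remain besides the logarithmic factors. The first is which classes admit efficient algorithms with these rates. The second concerns rewards that are much smaller than the values. Our upper bounds still hold there, but our lower bounds use rewards on the scale of the values, and smaller noise can give better rates.

\begin{thebibliography}{99}\small
\bibitem[Alon et~al.(1997)]{alon} N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. \emph{J. ACM}, 1997.
\bibitem[Anthony and Bartlett(1999)]{ab} M. Anthony and P. Bartlett. \emph{Neural Network Learning: Theoretical Foundations}. Cambridge, 1999.
\bibitem[Antos et~al.(2008)]{antos} A. Antos, C. Szepesv\'ari, and R. Munos. Learning near-optimal policies with Bellman-residual minimization based fitted policy iteration and a single sample path. \emph{Mach. Learn.}, 2008.
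\bibitem[Bartlett et~al.(1996)]{blw} P. Bartlett, P. Long, and R. Williamson. Fat-shattering and the learnability of real-valued functions. \emph{JCSS}, 1996.
\bibitem[Ben-David et~al.(2009)]{bendavid} S. Ben-David, D. P\'al, and S. Shalev-Shwartz. Agnostic online learning. \emph{COLT}, 2009.
\bibitem[Bhandari et~al.(2018)]{bhandari} J. Bhandari, D. Russo, and R. Singal. A finite time analysis of temporal difference learning with linear function approximation. \emph{COLT}, 2018.
\bibitem[Cesa-Bianchi et~al.(2007)]{prod} N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. \emph{Mach. Learn.}, 2007.
\bibitem[Cheikhi and Russo(2023)]{cheikhi} D. Cheikhi and D. Russo. On the statistical benefits of temporal difference learning. \emph{ICML}, 2023.
\bibitem[Duan and Wainwright(2022)]{dw} Y. Duan and M. Wainwright. Policy evaluation from a single path: Multi-step methods, mixing and mis-specification. arXiv:2211.03899, 2022.
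\bibitem[Duan et~al.(2024)]{dww} Y. Duan, M. Wang, and M. Wainwright. Optimal policy evaluation using kernel-based temporal difference methods. \emph{Ann. Statist.}, 2024.
\bibitem[Farahmand et~al.(2016)]{farahmand} A. Farahmand, M. Ghavamzadeh, C. Szepesv\'ari, and S. Mannor. Regularized policy iteration with nonparametric function spaces. \emph{JMLR}, 2016.
\bibitem[Gaillard and Gerchinovitz(2015)]{gaillard} P. Gaillard and S. Gerchinovitz. A chaining algorithm for online nonparametric regression. \emph{COLT}, 2015.
\bibitem[Geist et~al.(2012)]{geist} M. Geist, B. Scherrer, A. Lazaric, and M. Ghavamzadeh. A Dantzig selector approach to temporal difference learning. \emph{ICML}, 2012.
\bibitem[Golowich et~al.(2018)]{golowich} N. Golowich, A. Rakhlin, and O. Shamir. Size-independent sample complexity of neural networks. \emph{COLT}, 2018.
\bibitem[Jia et~al.(2025)]{jia} Z. Jia, Y. Polyanskiy, and A. Rakhlin. A gapped scale-sensitive dimension and lower bounds for offset Rademacher complexity. Preprint, 2025.
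\bibitem[Kobeissi and Berthier(2026)]{kobeissi} Z. Kobeissi and \'E. Berthier. Fast and robust convergence rate for TD(0) with linear function approximation, universal learning steps and i.i.d.\ samples. arXiv:2606.05967, 2026.
\bibitem[Lazaric et~al.(2012)]{lazaric} A. Lazaric, M. Ghavamzadeh, and R. Munos. Finite-sample analysis of least-squares policy iteration. \emph{JMLR}, 2012.
\bibitem[Lee and Orabona(2025)]{lee25} W.-C. Lee and F. Orabona. A robust $\tO(1/\sqrt T)$ rate for unprojected TD learning with linear function approximation. arXiv:2506.01052, 2025.
\bibitem[Lee and Orabona(2026)]{lee26} W.-C. Lee and F. Orabona. A single stepsize suffices for unprojected linear TD(0): Simultaneous robust and fast rates via Polyak--Ruppert averaging. arXiv:2606.24981, 2026.
\bibitem[Levin and Peres(2017)]{levin} D. Levin and Y. Peres. \emph{Markov Chains and Mixing Times}. AMS, 2017.
\bibitem[Liu and Olshevsky(2021)]{liu} R. Liu and A. Olshevsky. Temporal difference learning as gradient splitting. \emph{ICML}, 2021.
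\bibitem[Ollivier(2018)]{ollivier} Y. Ollivier. Approximate temporal difference learning is a gradient descent for reversible policies. arXiv:1805.00869, 2018.
\bibitem[Rakhlin et~al.(2010)]{rst} A. Rakhlin, K. Sridharan, and A. Tewari. Online learning: Random averages, combinatorial parameters, and learnability. \emph{NeurIPS}, 2010.
\bibitem[Schapire and Warmuth(1996)]{schapire} R. Schapire and M. Warmuth. On the worst-case analysis of temporal-difference learning algorithms. \emph{Mach. Learn.}, 1996.
\bibitem[Srebro et~al.(2010)]{srebro} N. Srebro, K. Sridharan, and A. Tewari. Smoothness, low noise and fast rates. \emph{NeurIPS}, 2010.
\bibitem[Sutton(1988)]{sutton} R. Sutton. Learning to predict by the methods of temporal differences. \emph{Mach. Learn.}, 1988.
\bibitem[Tsybakov(2009)]{tsybakov} A. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem[Xie and Jiang(2021)]{xie} T. Xie and N. Jiang. Batch value-function approximation with only realizability. \emph{ICML}, 2021.
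\bibitem[Yang and Barron(1999)]{yang} Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. \emph{Ann. Statist.}, 1999.
\bibitem[Yatracos(1985)]{yatracos} Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.}, 1985.
\bibitem[Yu(1994)]{yu} B. Yu. Rates of convergence for empirical processes of stationary mixing sequences. \emph{Ann. Probab.}, 1994.
\bibitem[Zanette and Wainwright(2022)]{zanette} A. Zanette and M. Wainwright. Bellman residual orthogonalization for offline reinforcement learning. \emph{NeurIPS}, 2022.
\bibitem[Ziemann and Tu(2022)]{ziemann} I. Ziemann and S. Tu. Learning with little mixing. \emph{NeurIPS}, 2022.
\end{thebibliography}

\appendix

\section{Technical Lemmas}
\label{app:lemmas}

\begin{lemma}[{\citealp{alon}; \citealp[Theorem~12.8]{ab}}]\label{lem:cover}
For $\alpha\in(0,1]$ and any $m$ features, $\cH$ has an $\alpha$-cover on them of log-cardinality at most $Kd_{\alpha/8}\log^2(2m/\alpha)$.
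\end{lemma}

Approximating $U$, $U'$ and $v$ within $\alpha/3$ each gives the same bound for $\cG$, with $d_{\alpha/32}$. In particular, the quantities in Algorithm~\ref{alg} satisfy
\begin{equation}\label{eq:eps}
n^{-1/2}\le\epsilon_{-1}\le L/\sqrt T,\qquad\epsilon_{-1}\le\epsilon_j\le L\kappa_j\quad(0\le j\le J),\qquad\text{where }\kappa_j:=\sqrt{d_{2^{-j}/32}/T}.
\end{equation}

Let $\beta:=\sqrt{\sR(T/h^2)}$. By \eqref{eq:B}, we have $1/T\le\sR(T)\le\sB\le\beta^2\le h\sB$.

\begin{lemma}\label{lem:scales}
Suppose $\sB<64^{-2}$. Let $j_0$ and $j_1$ be the smallest nonnegative integers with $2^{-j_0}\le64\beta$ and $2^{-j_1}\le64\sqrt\sB$. Then $j_0\le j_1\le J$ and $\beta\le2^{-j_0}$. Moreover:
\begin{enumerate}
\item[(i)] $\kappa_j\le\sqrt\sB$ and $2^{-j}\kappa_j\le64\sB$ for $j_0\le j\le j_1$;
\item[(ii)] $h\kappa_{j_0}\le\beta$ if $j_0\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
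Minimality gives $2^{-j_1}>32\sqrt\sB$, and $2^{-j_0}>32\beta$ if $j_0\ge1$. Together with $T^{-1/2}\le\sqrt\sB\le\beta\le1$, this proves the first claims.

For (i), let $\alpha=2^{-j}/32$, which lies in $(\sqrt\sB,2\beta]$. Since $\alpha^2>\sR(T)$, the definition of $\sR$ gives $\kappa_j^2\le\sR(T)\le\sB$. Since $\alpha^2>\sB$, \eqref{eq:B} gives $\alpha\kappa_j\le\sB$ or $h\kappa_j^2\le\sB$. In the second case, $\alpha\kappa_j\le2\beta\sqrt{\sB/h}\le2\sB$. For (ii), use $2^{-j_0}/32>\beta$ and the definition of $\sR(T/h^2)$.
\end{proof}

\begin{lemma}\label{lem:transfer}
Suppose the problem is $\tau$-mixing and $\tau_T\le n/16$. There is a random variable $Z\ge0$ with $\E Z\le L\,\sC(T/\tau)$ such that, for all $g\in\cG-\cG$ and $k\in\{1,\tau_T\}$,
\begin{gather*}
\norm g_D^2\le K\max_{-n\le t<0}g(s_t)^2+Z,\qquad
\norm g_D^2\le K\norm g_n^2+Z,\qquad\norm g_n^2\le K\norm g_D^2+Z,\\
\sum_{s,s'}\pi(s)P^k(s'\mid s)(g(s)-g(s'))^2\le\frac Kn\sum_{t=0}^{n-k}(g(s_t)-g(s_{t+k}))^2+Z .
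\end{gather*}
\end{lemma}
\begin{proof}
Each claim follows by comparing the stationary mean of $q^2$ with the average of $q(s_t,s_{t+k})^2$ over a window of at least $n/2$ consecutive times. Here $0\le k\le\tau_T$, and $q$ ranges over the functions $g(s)$, or over the functions $g(s)-g(s')$. In both cases $|q|\le4$ and the class contains $0$. By Lemma~\ref{lem:cover}, for $2^{-J}\le\alpha\le1$, it has an $\alpha$-cover of log-cardinality at most $Ld_{\alpha/128}$ on any $2T$ pairs. It suffices to treat one class and one window, and then add the remainders.

\emph{Independent pairs.} Let $\mu$ be the stationary law of a pair. Let $\mu_m,\mu'_m$ be the empirical laws of two independent samples of size $m\le T$ from $\mu$. Define
\[
W_\alpha=\sup_q\big[\mu(|q|>3\alpha)-2\mu_m(|q|>\alpha)\big],\qquad
W'_\alpha=\sup_q\big[\mu_m(|q|>3\alpha)-2\mu(|q|>\alpha)\big].
\]
Both lie in $[0,1]$. By Jensen's inequality, both have mean at most $\E\sup_q[\mu'_m(|q|>3\alpha)-2\mu_m(|q|>\alpha)]$.

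Take an $\alpha$-cover that depends only on the union of the two samples. If $q'$ approximates $q$ and $F=\{|q'|>2\alpha\}$, then $\{|q|>3\alpha\}\subseteq F\subseteq\{|q|>\alpha\}$ on the samples. So the last supremum is at most $\max_F[\mu'_m(F)-2\mu_m(F)]$. Swap the $i$-th points of the two samples according to independent uniform signs $\sigma_i$, which preserves their joint law. If $X_i,X'_i$ indicate membership in $F$, then $m[\mu'_m(F)-2\mu_m(F)]$ becomes
\[
S_F=\sum_{i=1}^m\Big[\frac32\sigma_i(X_i'-X_i)-\frac12(X_i+X'_i)\Big].
\]
Since $(X'_i-X_i)^2\le X_i+X_i'$, we have $\E_\sigma\exp(4S_F/9)\le1$. Hence $\E_\sigma\max_FS_F$ is at most $9/4$ times the log-cardinality of the cover. Thus $\E W_\alpha$ and $\E W'_\alpha$ are at most $\min\{1,Ld_{\alpha/128}/m\}$.

Let $\alpha$ range over $1,\frac12,\dots,2^{-J}$. For $|x|\le4$,
\[
x^2\le36\sum_\alpha\alpha^2\mathbf 1\{|x|>3\alpha\}+\frac9{T^2},\qquad\sum_\alpha\alpha^2\mathbf 1\{|x|>\alpha\}\le\frac43x^2 .
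\]
Therefore $\mu(q^2)\le96\mu_m(q^2)+Z_0$ and $\mu_m(q^2)\le96\mu(q^2)+Z_0$ for all $q$, where $Z_0=36\sum_\alpha\alpha^2(W_\alpha+W'_\alpha)+9/T^2$. We have $Z_0\le K$ and $\E Z_0\le L\,\sC(m)$.

\emph{The chain.} Discard the first $2\tau_T$ times of the window, and fewer than $2\tau_T$ times at its end. Split the rest into $2\tau_T$ arithmetic progressions of step $2\tau_T$ and common length $m\ge n/(8\tau_T)$. Each pair in a progression starts at least $\tau_T$ steps after the end of the previous pair, or after the start of the trajectory. So the joint law of these pairs is within $mT^{-2}\le1/T$ of $\mu^{\otimes m}$ in total variation. The remainder $Z_0$ of each progression thus has mean at most $L\,\sC(m)+K/T\le L\,\sC(T/\tau)$.

Now average over the progressions. They contain at least half of the window, and the discarded times contribute at most $K\tau_T/n\le L\,\sC(T/\tau)$ to its average.
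\end{proof}

\begin{lemma}\label{lem:feasible}
With probability at least $1-1/T$, the sequence $y^*=(V^*(s_t))_{t=0}^n$ belongs to $\cY$.
\end{lemma}
\begin{proof}
Condition on the history up to $s_0$, which fixes the sets $\cN_j$. Since $\delta_t^k(y^*)=\sum_{i<k}\gamma^i\xi_{t+i}$,
\[
\sum_{t=0}^{n-k}\ell(s_t)\delta^k_t(y^*)=\sum_{u=0}^{n-1}z_u\xi_u,\qquad
z_u=\sum_{\substack{0\le t\le n-k\\u-k<t\le u}}\gamma^{u-t}\ell(s_t).
\]
The weight $z_u$ is determined by the history up to $s_u$, and $\sum_uz_u^2\le k^2n\norm\ell_n^2$. Given this history, $\xi_u$ is centered and lies in an interval of length $5$. By Hoeffding's lemma, $\exp(\lambda\sum z_u\xi_u-\frac92\lambda^2\sum z_u^2)$ is a supermartingale for every real $\lambda$. So, for fixed $\rho,x>0$,
\[
\Pr\Big(\Big|\sum_uz_u\xi_u\Big|>3k\rho\sqrt{2nx}\ \text{ and }\ \norm\ell_n\le\rho\Big)\le2e^{-x}.
\]
Set $x=4\log(T|\cN_j|)$ and take a union bound over $j$, $\ell$, $k$ and $\rho\in\{2^{-J},2^{1-J},\dots,8\}$. The total probability is at most $2n(J+2)(J+4)T^{-4}\le1/T$. The smallest such $\rho$ with $\rho\ge\norm\ell_n$ is at most $2(\norm\ell_n+1/T)$, and $6\sqrt8<17$.
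\end{proof}

\section{Proof of Theorem~\ref{thm:main}(a)}
\label{app:upper}

Both losses are at most $2$. So we may assume $\tau_T\le n/16$ and $\sB<64^{-2}$, since otherwise $\Psi_f,\Psi_D\ge1/L$. By Lemma~\ref{lem:feasible}, we may also work on the event $y^*\in\cY$, at a cost of $2/T$.

Fix $U\in\cH$. Let $\bar e\in[-1,1]$ be the mean of the $n+1$ entries of $\hat y-y^*$, and set
\[
e:=\hat y-y^*-\bar e,\qquad g:=\hV-U-\bar e\in\cG,\qquad a:=2\norm{U-V^*}_n+\sqrt Z+n^{-1/2}.
\]
Then $|e_t|\le2$, and we use $A_k$ and $Q_k$ for this $e$. For $t\ge0$, the law of $s_t$ is within $T^{-2}$ of $\pi$. Hence
\begin{equation}\label{eq:a}
\E a^2\le K\norm{U-V^*}_D^2+L\,\sC(T/\tau).
\end{equation}
The pair $(U,y^*)$ is feasible in Algorithm~\ref{alg}, so $\norm{\hV-\hat y}_n\le\norm{U-V^*}_n+1/T$. This gives $\norm{e-g}_n\le a$. For $0\le j\le J$, let $g_j\in\cN_j$ approximate $g$ within $2^{-j}$ on the first half of the trajectory. The first and third inequalities of Lemma~\ref{lem:transfer}, applied to $g-g_j$, yield
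\begin{equation}\label{eq:approx}
\norm{e-g_j}_n\le K(2^{-j}+a).
\end{equation}

\paragraph{Step 1: The mean.}
Both $\hat y$ and $y^*$ pass all tests, and
\[
\delta^k_t(y^*)-\delta_t^k(\hat y)=e_t-\gamma^ke_{t+k}+(1-\gamma^k)\bar e .
\]
Take $\ell=1$, $k=1$ and $j=-1$. Since $e$ is centered, $\sum_{t<n}(e_t-\gamma e_{t+1})=\gamma e_0-e_n$. Thus $(1-\gamma)|\bar e|\le K\epsilon_{-1}$, and
\begin{equation}\label{eq:mean}
\bar e^2\le L\min\{1,N^2/T\}.
\end{equation}
Also $(1-\gamma^k)|\bar e|\le Kk\epsilon_{-1}$. So the tests imply
\begin{equation}\label{eq:tests}
|A_k(\ell)|\le Kk(\norm\ell_n+1/T)\epsilon_j\qquad\text{for all $k$, $j$ and }\ell\in\cN_j-\cN_j .
\end{equation}

\paragraph{Step 2: The long lag.}
Let $k=\min\{\lceil N\rceil,\tau_T\}\le Lh$. We claim that
\begin{equation}\label{eq:coercive}
\norm e_n^2\le K(Q_k+a^2).
\end{equation}
If $k=\lceil N\rceil$, then $\gamma^k\le1/2$, and Lemma~\ref{lem:energy} gives the claim. Otherwise $k=\tau_T$. Let $\pi g$ be the stationary mean of $g$. As $e$ is centered, $\norm e_n\le\norm{e-\pi g}_n\le\norm{g-\pi g}_n+a$. As $g-\pi g\in\cG$, Lemma~\ref{lem:transfer} gives $\norm{g-\pi g}_n^2\le K\operatorname{Var}_\pi(g)+Z$. Using mixing, Lemma~\ref{lem:transfer} and Lemma~\ref{lem:energy} in turn,
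\begin{align*}
2\operatorname{Var}_\pi(g)&\le\sum_{s,s'}\pi(s)P^k(s'\mid s)(g(s)-g(s'))^2+\frac K{T^2}\\
&\le\frac Kn\sum_{t=0}^{n-k}(g(s_t)-g(s_{t+k}))^2+Ka^2\le K(Q_k+a^2).
\end{align*}
This proves \eqref{eq:coercive}.

Now write $A_k(e)=A_k(g_j)+A_k(e-g_j)$. By Lemma~\ref{lem:energy}, \eqref{eq:approx} and \eqref{eq:tests},
\[
Q_k\le Kk\epsilon_j(\norm e_n+2^{-j}+a)+K(2^{-j}+a)\sqrt{Q_k}+4k/n .
\]
Since $k/n\le k^2\epsilon_j^2$, this implies $Q_k\le K(k\epsilon_j\norm e_n+k^2\epsilon_j^2+4^{-j}+a^2)$. With \eqref{eq:coercive}, we obtain $\norm e_n\le K(k\epsilon_j+2^{-j}+a)$. If $j_0\ge1$, take $j=j_0$ and use \eqref{eq:eps} and Lemma~\ref{lem:scales}(ii) to get
\begin{equation}\label{eq:local}
\norm e_n\le L\beta+Ka .
\end{equation}
If $j_0=0$, then $\beta\ge1/64$ and \eqref{eq:local} is trivial.

\paragraph{Step 3: The short lag.}
Let $\ell_{j_0}=g_{j_0}$, and $\ell_j=g_j-g_{j-1}$ for $j_0<j\le j_1$. Then $\ell_j\in\cN_j-\cN_j$ and $g_{j_1}=\sum_j\ell_j$. By \eqref{eq:approx}, \eqref{eq:local} and $\beta\le2^{-j_0}$, we have $\norm{\ell_j}_n\le L(2^{-j}+a)$. So \eqref{eq:tests}, \eqref{eq:eps} and Lemma~\ref{lem:scales}(i) give
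\[
A_1(g_{j_1})\le L\sum_{j=j_0}^{j_1}(2^{-j}+a)\kappa_j\le L(\sB+a\sqrt\sB)\le L\sB+a^2 .
\]
The remainder satisfies $A_1(e-g_{j_1})\le K(\sqrt\sB+a)\sqrt{Q_1}$. Since $Q_1\le2A_1(e)+4/n$, we conclude that
\begin{equation}\label{eq:Q1}
Q_1\le L\sB+Ka^2 .
\end{equation}

\paragraph{Step 4: The stationary norms.}
By Lemmas~\ref{lem:transfer} and~\ref{lem:energy} and $\norm{e-g}_n\le a$,
\[
\norm g_D^2\le K(\norm e_n^2+a^2),\qquad\norm g_\gamma^2\le K(Q_1+a^2).
\]
Finally, $\hV-V^*=g+\bar e+(U-V^*)$, and the constant function $\bar e$ has $\norm{\bar e}_\gamma^2=\bar e^2/N$. Insert \eqref{eq:mean}, \eqref{eq:local} and \eqref{eq:Q1}, take expectations using \eqref{eq:a}, and take the infimum over $U$. \qed

\section{Proof of Theorem~\ref{thm:main}(b)}
\label{app:lower}

We use the methods of Le Cam and Fano~\citep[Chapter~2]{tsybakov} in the following form. Suppose $M$ hypotheses are pairwise at distance at least $\rho$ in a seminorm, and one of them is drawn uniformly. Every estimator errs by at least $\rho/2$ with probability at least $c$ in each of these cases:
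\begin{itemize}
\item $M=2$, and the two laws of the data have divergence $\mathrm{KL}\le3$ or total variation distance at most $1/2$;
\item $M\ge16$, and the mutual information between the hypothesis and the data is at most $\frac12\log M$.
\end{itemize}
The mutual information is at most the largest pairwise divergence.

\paragraph{The rewards.}
Given a chain and $U\in\cH$, let $r_t\in\{-2,2\}$ have mean $(U-\gamma PU)(s_t)\in[-1,1]$, independently of $s_{t+1}$. Then $V^*=U$. Two such reward laws with means $v,v'$ have divergence at most $(v-v')^2/3$ and total variation distance $|v-v'|/4$. It suffices to prove a lower bound for each term of $\Psi_f$ and $\Psi_D$ separately.

\paragraph{The third terms.}
Take a single state with feature $x_0$. By Assumption~\ref{ass}, two members of $\cH$ differ there by exactly $\Delta\min\{1,N/\sqrt T\}$. The divergence between the two laws of the data is at most $1/3$. So the risk in $\norm\cdot_D^2$ is at least $c\Delta^2\min\{1,N^2/T\}$, and here $\norm\cdot_\gamma^2=\norm\cdot_D^2/N$.

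\paragraph{A family of chains.}
Fix features $x_0,\dots,x_d$, a mass $q\in(0,\frac12]$, and $k\in[1,h]$. The states are pairs $(i,b)$, with $0\le i\le d$ and a bit $b$. The feature is $x_i$ if $b=1$, and $x_0$ if $b=0$. Under $\pi$, the bit is uniform and independent of $i$, the index $0$ has mass $1-q$, and every other index has mass $q/d$. Let $\Pi_1$ resample the bit, and let $\Pi_0$ resample the whole state from $\pi$. With $p_1=\min\{1,2/k\}$ and $p_0=\min\{1,2/\tau\}\le p_1$, set
\[
P=(1-p_1)I+(p_1-p_0)\Pi_1+p_0\Pi_0,
\]
and start from $\pi$. This chain is reversible. It is $\tau$-mixing because $(1-p_0)^\tau\le e^{-2}$.

We have $I-P=p_1(I-\Pi_1)+p_0(\Pi_1-\Pi_0)$, a combination of mutually orthogonal projections. Let $\norm u_\circ:=\norm{(I-\Pi_1)u}_D$. Since $1-\gamma+\gamma p_1\ge1/k$,
\begin{equation}\label{eq:circ}
\norm u_D^2\ge\norm u_\circ^2,\qquad\norm u_\gamma^2\ge\norm u_\circ^2/k .
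\end{equation}
The operator norm of $I-\gamma P$ is at most $1/N+p_1\le3/k$. So the laws of the data under $U$ and $U'$ satisfy
\begin{equation}\label{eq:kl}
\mathrm{KL}\le3m\norm{U-U'}_D^2,\qquad m:=T/k^2 .
\end{equation}
By \eqref{eq:circ}, it suffices to show, for every $\alpha\in(0,1]$, that the worst-case risk in $\norm\cdot_\circ^2$ is at least $c\Delta^2/\log^2T$ times
\[
\text{(I)}\ \ \min\{\alpha^2,d_\alpha/m\}\ \text{ for each }k\in[1,h],\qquad
\text{(II)}\ \ \alpha^2\min\{1,\tau d_\alpha/T\}\ \text{ for }k=1 .
\]
Let $K_1$ be a large absolute constant.

\paragraph{The case $\alpha<1/T$ or $d_\alpha<K_1\log^2T$.}
Here (I) is at most $K_1\log^2T\cdot\min\{1,1/m\}$, and (II) is at most $K_1\log^2T\cdot\min\{1,\tau/T\}$. Take $d=1$, the features of Assumption~\ref{ass}, and $U,U'$ that agree at $x_0$ and differ by $\Delta$ at $x_1$. Then $\norm{U-U'}_\circ^2=q\Delta^2/4$ and $\norm{U-U'}_D^2=q\Delta^2/2$.

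For (I), choose $q=\frac12\min\{1,1/m\}$, so that \eqref{eq:kl} gives $\mathrm{KL}\le1$. For (II), choose $q=1/(4(1+Tp_0))\ge c\min\{1,\tau/T\}$. The index $1$ is then visited with probability at most $1/4$. At index $0$, the mean rewards differ by at most $p_0q\le1/(4T)$. So the total variation distance is at most $1/2$. In both cases the risk is at least $cq\Delta^2$, as required.

\paragraph{The remaining case.}
Take an $\alpha$-shattered set $x_1,\dots,x_d$ with $d\ge K_1\log^2T$, and any $x_0$. Here $d=d_\alpha$, or $d$ is arbitrarily large if $d_\alpha=\infty$. By the Gilbert--Varshamov bound, there are at least $e^{d/8}$ sign vectors at pairwise Hamming distance at least $d/4$. Choose a shattering function for each. By pigeonhole, at least $e^{d/8}/(2T)\ge e^{d/16}$ of them have values at $x_0$ within $1/(2T)$ of each other. Keep only these.

Let $w_U=(U(x_i)-U(x_0))_{i=1}^d$ and $|w|^2=\frac1d\sum_iw_i^2$. Any two distinct functions that we kept satisfy
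\begin{equation}\label{eq:sep}
\frac\alpha2\le|w_U-w_{U'}|\le2,\quad
\norm{U-U'}_\circ^2=\frac q4|w_U-w_{U'}|^2,\quad
\norm{U-U'}_D^2\le q|w_U-w_{U'}|^2+\frac1{T^2}.
\end{equation}

\emph{Proof of (I).} The distances in \eqref{eq:sep} may be far larger than $\alpha$, so we pass to one scale. Let $\nu(\rho)$ be the largest number of the vectors $w_U$ within distance $\rho$ of one of them. Then $\nu(2)\ge e^{d/16}$, and $\nu(\rho)=1$ for $\rho<\alpha/2$. So some dyadic $\rho\in[\alpha/4,1]$ has $\log(\nu(2\rho)/\nu(\rho))\ge cd/\log T$. Inside a ball attaining $\nu(2\rho)$, take a maximal set with pairwise distances greater than $\rho$. Its size $M$ is at least $\nu(2\rho)/\nu(\rho)$, and its diameter is at most $4\rho$.

Choose $q=\min\{\frac12,\log M/(200m\rho^2)\}$. By \eqref{eq:kl} and \eqref{eq:sep}, all pairwise divergences are at most $48mq\rho^2+1\le\frac12\log M$. The risk is therefore at least $cq\rho^2\ge c\min\{\alpha^2,d/(m\log T)\}$.

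\emph{Proof of (II).} Use all the functions that we kept. The law of the states does not depend on $U$. Given the states, the law of the rewards depends only on the mean rewards at the $S$ distinct visited states. Compare it with the uniform mixture over all mean vectors in $([-1,1]\cap T^{-1}\mathbb Z)^S$. The divergence is at most $S\log(2T+1)+1$. Since $\E S\le2+2q(1+Tp_0)$, the mutual information is at most $K(1+q(1+Tp_0))\log T$.

This is at most $d/32$ for $q=\min\{\frac12,cd/((1+Tp_0)\log T)\}$, with $c$ small enough. By \eqref{eq:sep}, the risk is at least $cq\alpha^2\ge c\alpha^2\min\{1,\tau d/T\}/\log T$. \qed

\section{Proof of Theorem~\ref{thm:online}}
\label{app:online}

Fix a feature $x_0$, and let $[U]$ denote $U$ rounded down to a multiple of $T^{-4}$. An \emph{$\alpha$-gapped tree} for a subclass of $\cH$ is a complete binary tree with labels $(x,v_-,v_+)$, where $v_+-v_->\alpha/2$. Each path must be realized by a member $U$ of the subclass, in the sense that $[U](x)=v_+$ at right turns and $[U](x)=v_-$ at left turns. The \emph{depth} of a nonempty subclass is the supremum of the depths of such trees. Let $m_\alpha$ be the largest depth among the subclasses $\{U:[U](x_0)=v\}$. An \emph{expert} is a map from finite sequences of features to $[0,1]$.

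\begin{lemma}\label{lem:experts}
For $\alpha\in[1/T,1]$, we have $m_\alpha\le d^\seq_{\alpha/8}$ and $\min\{d_\alpha^\seq,T\}\le K(m_\alpha+1)\log T$. If $m_\alpha<\infty$, there is a family of at most $T^{K(m_\alpha+1)}$ experts with the following property. For each $U\in\cH$, there are values $u_t$, depending only on $U$ and $\phi(s_0),\dots,\phi(s_t)$, such that $|u_t-U(s_t)|<\alpha$ for $t\le T$. On every trajectory, $(u_t)_{t\le T}$ is the output of one of the experts.
\end{lemma}
\begin{proof}
An $\alpha$-gapped tree gives an $\alpha/8$-shattered tree, which proves the first inequality. Suppose $m_\alpha<\infty$, as otherwise nothing remains to prove.

Start with the subclass $\mathcal V$ of functions whose rounded value at $x_0$ is $[U](x_0)$. On seeing $x=\phi(s_t)$, partition $\mathcal V$ by the rounded value at $x$. Let $v$ be the value of a deepest part, with ties broken by a fixed rule. If $|v-[U](x)|\le\alpha/2$, output $u_t=v$. Otherwise make a \emph{correction}: output $[U](x)$ and replace $\mathcal V$ by the part containing $U$. Each correction lowers the depth, since trees for this part and for a deepest part can be joined under a new root. So there are at most $m_\alpha$ corrections. An expert runs this procedure from a prescribed initial value and a prescribed list of correction times and values. It outputs $0$ if $\mathcal V$ becomes empty. There are at most $T^{K(m_\alpha+1)}$ experts.

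Finally, distinct paths of an $\alpha$-shattered tree of depth $d\le T$ require distinct experts. Indeed, where two paths split, the features seen so far agree and the values differ by at least $2\alpha$. Hence $2^d\le T^{K(m_\alpha+1)}$.
\end{proof}

\paragraph{Upper bound.}
Write $\sB$ for $\sB^\seq$. Define $\beta$, $\kappa_j$, $j_0$ and $j_1$ using $d^\seq_\alpha$ and $h=N$. Lemma~\ref{lem:scales} remains valid, with the same proof. We may assume $\sB<64^{-2}$, since otherwise $y_t=0$ suffices.

For $j_0\le j\le j_1$, let $u_t^j$ be the approximation of $V^*(s_t)$ from Lemma~\ref{lem:experts} at scale $2^{-j}$. At $j=0$, use the single constant expert $1/2$ instead. The \emph{atoms} of level $j_0$ are the experts at scale $2^{-j_0}$. The atoms of level $j>j_0$ are the differences of an expert at scale $2^{-j}$ and an expert at scale $2^{1-j}$, clipped to $[-3\cdot2^{-j},3\cdot2^{-j}]$. Level $j$ has $M_j$ atoms, with $\log M_j\le LT\kappa_j^2$. On every trajectory, $u^{j_0}$ and the differences $u^j-u^{j-1}$ are outputs of atoms. Denote these outputs by $\ell^{j,*}_t$. They sum to $u_t:=u_t^{j_1}$.

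Let $\ell_t^{j,i}$ be the output of atom $i$ of level $j$. Start from uniform weights $w_0^j$ and $w_1^j$, and set
\begin{gather*}
y_t^j=\sum_iw_t^j(i)\,\ell_t^{j,i},\qquad y_t=\sum_jy_t^j,\qquad\delta_t=r_t+\gamma y_{t+1}-y_t,\\
w_{t+2}^j(i)=w_t^j(i)\big(1+\eta_j\delta_t(\ell_t^{j,i}-y_t^j)\big),
\end{gather*}
with $\eta_{j_0}=(1-\gamma)/800$, and $\eta_j=4^j\sB\le32^{-2}$ for $j>j_0$. We have $|y_t|\le4$ and $|\delta_t|\le10$, so each factor in the update lies in $[\frac12,\frac32]$. The weights remain probability vectors. Apply $\log(1+x)\ge x-x^2$ to even and odd times separately. This gives
\[
\sum_{t<T}\delta_t(\ell_t^{j,*}-y_t^j)\le\frac{2\log M_j}{\eta_j}+100\eta_j\sum_{t<T}(\ell_t^{j,*}-y_t^j)^2 .
\]
For $j>j_0$, the right side is at most $LT4^{-j}\kappa_j^2/\sB+KT\sB\le LT\sB$, by Lemma~\ref{lem:scales}(i). For $j=j_0=0$, it vanishes. For $j=j_0\ge1$, we have $|\ell_t^{j,*}-y_t^j|\le|e_t|+K\beta$ and $N\kappa_{j_0}^2\le\beta^2/N\le\sB$. So it is at most $LT\sB+\frac{1-\gamma}4\sum_{t<T}e_t^2$. Summing over levels, in the notation of Lemma~\ref{lem:energy} with $n=T$,
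\[
\frac1T\sum_{t<T}\delta_t(u_t-y_t)\le L\sB+\frac{Q_1}4 .
\]
Let $\zeta_t=u_t-V^*(s_t)$, so that $|\zeta_t|\le64\sqrt\sB$. Since $\delta_t=\xi_t-(e_t-\gamma e_{t+1})$, the left side equals
\[
\frac1T\sum_{t<T}\xi_t(u_t-y_t)+A_1(e)-A_1(\zeta).
\]
The sum has mean zero, because $u_t$ and $y_t$ depend only on the history up to $s_t$. By Lemma~\ref{lem:energy}, $A_1(e)-A_1(\zeta)\ge Q_1/2-K/T-K\sqrt{\sB Q_1}$. Hence $\E Q_1\le L\sB$. The same lemma gives $\hat f\le2Q_1$.

\paragraph{Lower bound.}
Fix $\alpha\in[1/T,1]$. Take an $\alpha$-gapped tree of depth $m$, with $1\le m\le T/2$, whose functions share the value $[U](x_0)$. Draw a uniform path, and let $U$ realize it. We build a chain that spends $w=\lfloor T/m\rfloor$ time steps at each node of the path and is then absorbed at a state with feature $x_0$.

A state consists of the time, the current node, and a bit. At a node $(x,v_-,v_+)$, the feature is $x$ if the bit is $1$, and $x_0$ otherwise. Let $\Gamma=v_+-v_-$, let $k$ be the point of $[1,N]$ nearest to $\Gamma\sqrt w$, and let $w'=\min\{w-1,\lceil k^2/\Gamma^2\rceil\}$. On arrival at the node, the bit is $0$. In each of the next $w'$ transitions, which we call \emph{active}, it flips with probability $1/(2k)$. Afterwards it is $0$. The rewards are as in Appendix~\ref{app:lower}, so $V^*=U$.

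Truncate every squared error in $\hat f$ at $1$. Replacing $U$ by $[U]$, in the rewards and in the loss, then changes the expected loss by at most $KT^{-3}$. After this replacement, condition on the data up to arrival at a node and on the bits at that node. The turn at the node is still uniform. At active transitions, the mean rewards under the two turns differ by at most $\Gamma(1/N+1/(2k))\le2\Gamma/k$. Their total divergence is thus at most $\frac43w'\Gamma^2/k^2\le3$.

By Le Cam's method, every estimate of $[U](x)$ or of $[U](x)-[U](x_0)$ made by the end of the active transitions has mean truncated squared error at least $c\Gamma^2$. If $\gamma\ge\frac12$, apply this to $y_{t+1}-y_t$ at each active flip. If $\gamma<\frac12$, then $k<2$, and the bit is $1$ after each active transition with probability at least $\frac14$. Apply it to $y_{t+1}$ at those times. In both cases, the node contributes at least
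\[
\frac{c\Gamma^2w'}k\ge c\min\Big\{\frac{\Gamma^2w}k,k\Big\}=c\min\{\Gamma^2w,\Gamma\sqrt w,N\}
\]
to $T\,\E\hat f$. Summing over the nodes and absorbing $KT^{-3}$,
\begin{equation}\label{eq:seqlower}
\E\hat f\ge c\min\Big\{\alpha^2,\ \alpha\sqrt{\frac mT},\ \frac{Nm}T\Big\}.
\end{equation}

The value of $\sB^\seq$ does not change if $d_\alpha^\seq$ is replaced by $d=\min\{d_\alpha^\seq,T\}$. Let $K_2$ be a large absolute constant. If $d\ge K_2\log T$, then Lemma~\ref{lem:experts} allows $m\ge cd/\log T$, and \eqref{eq:seqlower} gives the claim at scale $\alpha$. The other scales, and those with $\alpha<1/T$, contribute at most $K_2\log T\cdot\min\{T^{-1/2},N/T\}$ to $\sB^\seq$. For these, use the same construction with one node and no rounding. Assumption~\ref{ass} provides two functions that agree at $x_0$ and differ by $\Gamma=\Delta$ at $x_1$. This gives $\E\hat f\ge c\Delta^2\min\{T^{-1/2},N/T\}$ and completes the proof. \qed

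\end{document}
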